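# Zero Gradients of the Bethe Log-Partition Function, Two Coordinates at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Werner identified the fixed points of loopy belief propagation with the zero gradient points of a function of reparameterizations, and showed that these points are saddles. We obtain both facts from one elementary formula, which gives the function exactly when only two of its coordinates move. The proof computes no derivatives of beliefs, solves no linear system and uses no duality. It covers finite domains, finite potentials and interactions of any order. The identification holds when no variable has degree one, and otherwise holds up to coordinates that the function ignores. The saddle property holds when some variable has at least two states and degree at least two. We show that these qualifications, which the original statements omit, cannot be dropped.

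## 1 Introduction

Belief propagation (BP) [4] estimates the marginals of a graphical model by updating local distributions, called beliefs, in an attempt to make them agree. On graphs with cycles the updates can be hard to analyze, so it is useful to describe their fixed points without reference to the iteration. The classical description, due to Yedidia, Freeman and Weiss [9], is by stationary points of the Bethe free energy under marginalization constraints.

Werner [7, Theorems 4 and 5] gave a description without constraints: the fixed points are the zero gradient points of a combination $F_{\mathrm b}$ of local log-partition functions over reparameterizations, and all of them are saddles. He extended it to higher-order interactions in [8]. His proof computes the gradient, shows that two linear systems in the marginalization residuals are equivalent, and differentiates the residuals to obtain the Hessian. The last calculation fills the appendix of [7] and is omitted in [8].

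The first-order statement has several relatives. Functionals of messages or natural parameters that are stationary at BP fixed points appear in Minka [3], Ikeda, Tanaka and Amari [1], Mézard and Montanari [2, Chapter 14] and Watanabe [6, §2.3.3]. Peltre [5, Theorem 3] proved a version for cluster variation methods, using Möbius inversion and a homological description of reparameterizations. He also treats vanishing counting numbers, which here arise from variables of degree one. These characterizations are of first order, so the saddle property needs a further argument.

Our proof restricts $F_{\mathrm b}$ to a coordinate plane before taking any derivative. At a fixed point, the change of $F_{\mathrm b}$ on this plane is exactly

$$L(s)+L(t)-L(s+t),\qquad L(t)=\log(1-p+p\,\mathrm e^t),$$

where $p$ is the belief of one state. Its leading term is $-p(1-p)st$, which shows the zero gradient and, for $0<p<1$, the saddle. The converse is read off two lines in the same plane. The closest precedent is Werner's observation that, at a fixed point, $F_{\mathrm b}$ is constant when a single message changes [7, Theorem 6]. We change two messages and keep what fails to cancel.

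Definitions are collected in §2. The whole proof is in §3.1–§3.3, and §3.4 notes two by-products. In §4 we settle the degenerate cases, and in §5 we compare the proofs. None of the cited results is used in our arguments.

## 2 Graphical models and belief propagation

Let $V$ be a finite set of variables, where $u\in V$ has a finite non-empty domain $X_u$. Let $E$ be a set of subsets of $V$ of size at least two, called *edges*. The setting of [7] is the case where all edges have size two. We write $N_u=\{a\in E\mid u\in a\}$ and $n_u=|N_u|$. A variable is a *leaf* if $n_u=1$ and is *inner* if $n_u\ge2$.

A parameter vector $\theta$ consists of real-valued functions $\theta_u(x_u)$ for $u\in V$ and $\theta_a(x_a)$ for $a\in E$, where $x_a=(x_u)_{u\in a}$. We write $\bigoplus_x f(x)=\log\sum_x \mathrm e^{f(x)}$, and $[x_u=k]$ for the indicator of the event $x_u=k$.

### 2.1 Beliefs and fixed points

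Put

$$\bar\theta_u(x_u)=\theta_u(x_u),\qquad \bar\theta_a(x_a)=\theta_a(x_a)+\sum_{u\in a}\theta_u(x_u). \tag{1}$$

Each variable or edge $r$ has a local log-partition function and a *belief*,

$$F_r(\theta)=\bigoplus_{x_r}\bar\theta_r(x_r),\qquad \mu_r(x_r)=\exp\big(\bar\theta_r(x_r)-F_r(\theta)\big). \tag{2}$$

The *Bethe log-partition function* [7, (46)] is

$$F_{\mathrm b}(\theta)=\sum_{a\in E}F_a(\theta)-\sum_{u\in V}(n_u-1)F_u(\theta). \tag{3}$$

**Definition 1.** The vector $\theta$ is *consistent at $u$* if, for every $a\in N_u$, the marginal of $\mu_a$ on $x_u$ equals $\mu_u$. It is a *BP fixed point* if it is consistent at every variable.

This is the notion of fixed point in [7, Definition 2] and [8].

### 2.2 Reparameterizations

Let $\alpha$ have a real coordinate $\alpha_{au}(k)$ for each $u\in V$, $a\in N_u$ and $k\in X_u$. The *reparameterization* $\theta'=\theta+\alpha A$ is defined by

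$$\theta'_u(x_u)=\theta_u(x_u)-\sum_{a\in N_u}\alpha_{au}(x_u),\qquad \theta'_a(x_a)=\theta_a(x_a)+\sum_{u\in a}\alpha_{au}(x_u). \tag{4}$$

**Definition 2.** The vector $\theta$ is a *zero gradient point* if the gradient of $\alpha\mapsto F_{\mathrm b}(\theta+\alpha A)$ vanishes at $\alpha=0$. It is a *saddle* if the Hessian there is also indefinite.

Other values of $\alpha$ are covered by taking $\theta+\alpha A$ as the base point.

The two occurrences of $\alpha_{au}$ in (4) cancel in $\bar\theta_a$. This gives the following rule.

> **(∗)** Lowering $\alpha_{au}(k)$ by $s$ adds $s[x_u=k]$ to $\bar\theta_u$ and to $\bar\theta_c$ for each $c\in N_u\setminus\{a\}$. All other $\bar\theta_r$ are unchanged.

If $u$ is a leaf, only $\bar\theta_u$ changes, and $F_u$ has coefficient zero in (3). Hence $F_{\mathrm b}(\theta+\alpha A)$ does not depend on these *leaf coordinates*.

## 3 The function on a coordinate plane

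### 3.1 The formula

Fix $\theta$, an inner variable $u$ and a state $k\in X_u$. For $r=u$ and for each $r\in N_u$, let $p_r$ be the probability of $x_u=k$ under $\mu_r$. Consistency at $u$ means that these numbers coincide, for every choice of $k$.

Adding $t[x_u=k]$ to $\bar\theta_r$ multiplies a fraction $p_r$ of the sum $\sum_{x_r}\mathrm e^{\bar\theta_r(x_r)}$ by $\mathrm e^t$. It therefore increases $F_r$ by

$$L_r(t)=\log(1-p_r+p_r\mathrm e^t)=p_rt+\tfrac12p_r(1-p_r)t^2+O(|t|^3). \tag{5}$$

Choose distinct edges $a,b\in N_u$. Lower $\alpha_{au}(k)$ by $s$ and $\alpha_{bu}(k)$ by $t$. By (∗), edge $a$ receives the shift $t$, edge $b$ receives $s$, and both $u$ and its other edges receive $s+t$. So $F_{\mathrm b}$ changes by exactly

$$G(s,t)=L_b(s)+L_a(t)+\sum_{c\in N_u\setminus\{a,b\}}L_c(s+t)-(n_u-1)L_u(s+t). \tag{6}$$

### 3.2 First-order properties

**Theorem 1.** *A vector $\theta$ is a zero gradient point if and only if it is consistent at every inner variable. In particular, if there are no leaves, the zero gradient points are exactly the BP fixed points.*

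*Proof.* Suppose $\theta$ is consistent at every inner variable. Then all the functions $L_r$ in (6) equal $L_u$, and (5) gives

$$G(s,t)=L_u(s)+L_u(t)-L_u(s+t)=-p_u(1-p_u)\,st+O(|s|^3+|t|^3). \tag{7}$$

There is no linear term. Every coordinate is either a leaf coordinate or an axis of such a plane, so the gradient vanishes.

Conversely, suppose the gradient vanishes, and fix an inner $u$ and a state $k$. The function

$$G(s,-s)=L_b(s)+L_a(-s)$$

has slope $p_b-p_a$ at $s=0$, so $p_a=p_b$. Since $a$ and $b$ were arbitrary, all edges $c\in N_u$ have the same $L_c$. Therefore

$$G(s,0)=(n_u-1)\big(L_a(s)-L_u(s)\big).$$

Its slope at $s=0$ is $(n_u-1)(p_a-p_u)$, so $p_a=p_u$. Thus $\theta$ is consistent at $u$.

The last assertion follows because consistency is vacuous when $n_u=0$. ∎

### 3.3 Second-order properties

**Theorem 2.** *If some inner variable has at least two states, every zero gradient point is a saddle.*

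*Proof.* Let $u$ be such a variable and $k$ any of its states. Beliefs are positive, so $0<p_u<1$. By Theorem 1 the point is consistent at $u$, so (7) holds. The quadratic term of (7) takes both signs, hence the Hessian is indefinite. ∎

### 3.4 Sign and invariance properties

Because the first equality in (7) is exact, it also describes $F_{\mathrm b}$ far from the saddle. Expanding both sides verifies that

$$\mathrm e^{L_u(s)+L_u(t)}-\mathrm e^{L_u(s+t)}=-p_u(1-p_u)(\mathrm e^s-1)(\mathrm e^t-1).$$

On the plane used in Theorem 2, $G(s,t)$ therefore has the sign of $-st$ for all real $s$ and $t$.

The derivation of (6) also works with any function $h(x_u)$ in place of $[x_u=k]$. One lowers $\alpha_{au}$ by $sh$ and $\alpha_{bu}$ by $th$, and takes $L_r(t)=\log\sum_{x_r}\mu_r(x_r)\mathrm e^{th(x_u)}$. At a BP fixed point these functions again coincide, so $G(s,0)=0$. Together with the independence of leaf coordinates, this recovers [7, Theorem 6]: at a fixed point, changing a single function $\alpha_{au}$ leaves $F_{\mathrm b}$ unchanged.

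## 4 Degenerate cases

The statements in [7, 8] carry no assumptions on degrees or domains. A leaf with one state is always consistent, so by Theorem 1 only leaves with several states can break the equivalence. The next theorem shows that they do break it, and that the correspondence survives up to leaf coordinates. It also shows that the assumption of Theorem 2 is necessary. Part (ii) is the counterpart in our setting of Peltre's retraction [5, Theorem 3].

**Theorem 3.**

(i) *If some leaf has at least two states, there is a zero gradient point that is not a BP fixed point.*

(ii) *Every zero gradient point can be turned into a BP fixed point by changing only leaf coordinates. The change is unique up to one additive constant per leaf.*

(iii) *If no inner variable has at least two states, $F_{\mathrm b}(\theta+\alpha A)$ is constant in $\alpha$, so there are no saddles.*

*Proof.* Let $u$ be a leaf and $a$ its edge. By (∗), changing $\alpha_{au}$ affects no belief except $\mu_u$, which becomes proportional to $\exp(\theta_u-\alpha_{au})$.

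(i) At $\theta=0$ all beliefs are uniform, hence consistent. Changing one coordinate at a leaf with at least two states destroys consistency at that leaf only. By Theorem 1 the gradient is still zero.

(ii) Consistency at inner variables holds by Theorem 1 and is unaffected by leaf coordinates. Consistency at the leaf $u$ holds after the change exactly when

$$\alpha_{au}(x_u)=\theta_u(x_u)-\log\sum_{x_{a\setminus\{u\}}}\mu_a(x_a)+\text{const}.$$

No edge belief changes, so these choices can be made independently for all leaves.

(iii) Leaf coordinates have no effect. If $u$ is inner and has a single state $k$, then by (∗) lowering $\alpha_{au}(k)$ by $s$ adds $s$ to $F_u$ and to $n_u-1$ of the edge terms. These changes cancel in (3). ∎

Theorems 1 and 2 thus give each of the original statements for every choice of graph and domains on which it is true.

## 5 Discussion

The table shows what replaces each step of the original proof. Equation numbers in the middle column refer to [7].

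| Claim | Proof in [7] | Present proof |
|---|---|---|
| A fixed point has zero gradient | Gradient in $\theta$, chain rule and residuals, (47)–(49) | (7) has no linear term |
| Zero gradient implies consistency | Equivalence of the linear systems (50) | Slopes of $G(s,-s)$ and $G(s,0)$ |
| The point is a saddle | Case analysis of the derivatives of node beliefs, edge beliefs and residuals, leading to (51)–(52) | (7) has quadratic term $-p_u(1-p_u)st$ |

The original first-order argument is already fairly short, and the main saving is that the second-order claim needs no calculation of its own. The coefficient in (7) is the same Hessian entry that Werner uses, but here it comes out of the line that proves stationarity. The only analytic input is the expansion (5) of a function of one real variable. Unlike the first-order proof in [5], the argument needs no description of the space of reparameterizations and no passage to adjoint operators.

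The earlier methods do give information beyond the two theorems: [7] lists all entries of the Hessian, and [5] covers general cluster approximations. Our argument uses the fact that in BP every message concerns a single variable, and we have not extended it to messages between larger clusters.

## References

[1] S. Ikeda, T. Tanaka, and S. Amari. Stochastic reasoning, free energy, and information geometry. *Neural Computation*, 16(9):1779–1810, 2004.

[2] M. Mézard and A. Montanari. *Information, Physics, and Computation*. Oxford University Press, 2009.

[3] T. Minka. The EP energy function and minimization schemes. Technical note, 2001.

[4] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[5] O. Peltre. Local max-entropy and free energy principles solved by belief propagation. arXiv:2207.00841, 2022.

[6] Y. Watanabe. *Discrete geometric analysis of message passing algorithm on graphs*. PhD thesis, 2010. arXiv:1004.4942.

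[7] T. Werner. Fixed points of loopy belief propagation as zero gradients of a function of reparameterizations. Research Report CTU–CMP–2010–05, Czech Technical University in Prague, 2010.

[8] T. Werner. Primal view on belief propagation. In *Conference on Uncertainty in Artificial Intelligence (UAI)*, 2010. arXiv:1203.3526.

[9] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.
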